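# A Sharp Local Bound on the Number of Nonlinear States for Systems having Redundant Partial Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack-resilient estimators can be built from one partial observer per sensor, provided that the state remains observable after any $k$ sensors are discarded. This paper asks how nonlinear such a plant can be. Consider a smooth input-affine plant with this redundancy, whose sensors have observable subsystems of orders $n_1,\dots,n_p$. Near each initial state, its response to all inputs is reproduced by a nonlinear core of dimension at most $\sum_i n_i/(k+1)$ that schedules a finite-dimensional bilinear system. This bound is attained. If one allows only a local change of coordinates on the orbit of the initial state, which is open for accessible plants, a core of dimension at most $\sum_i n_i(n_i+2)/(k+1)$ suffices. The remaining states then obey triangular polynomial equations, and the quadratic dependence on $n_i$ is necessary. Neither bound involves the dimension of the plant.

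## I. Introduction

Estimating a state from partly falsified measurements is a problem of error correction [2], [3]. For linear plants, the underlying code is well understood. Correcting $q$ attacked sensors requires observability after the removal of any $2q$ sensors [2], [4]. Decoding is NP-hard in general, but it becomes easy when every mode is seen by $2q+1$ sensors [5].

Kim, Lee, Shim, Eun, and Seo [1] carried this approach to nonlinear plants. They assume that sensor $i$ has its own observable subsystem, of order $n_i$, and that any $p-k$ of the $p$ subsystems determine the $n$-dimensional state. Their observers have total order $N=\sum_i n_i$, which can be far below the order $(k+1)n$ of $k+1$ full observers. Later work [6] gives sufficient conditions for splitting the resulting nonlinear decoding problem into smaller ones. These papers take the redundant structure as given. To our knowledge, what that structure forces on the plant has not been studied.

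The example in [1] suggests that it forces a good deal. It has $N=7<9=(k+1)n$, and a change of coordinates makes it linear.

In this paper, we show that a saving over replication can be made only on states that are bilinear in disguise. Under the assumptions of [1], the plant is locally realized by at most $N/(k+1)$ nonlinear states that schedule a bilinear system (Theorem 1). Thus each nonlinear state costs $k+1$ observer states, exactly as under replication. A larger core gives a normal form in local coordinates on the orbit of the initial state (Theorem 2). The first bound is attained, and the second has the right order in $n_i$ (Theorem 3). No analyticity, genericity, equilibrium, or general position of the sensors is assumed.

The closest mathematical results concern symmetries of webs, that is, of finite families of foliations. Extending a planar theorem of Cartan, Dufour [7] classified the symmetry algebras of $n+1$ analytic foliations of codimension one in general position. This is the case $n_i=1$, $p=n+1$, $k=1$. We need finite dimensionality for arbitrary codimensions and overlaps, and we derive it from Gabber's theorem [8]. Modules over rings of differential operators were used for webs by Hénaut [9], and characteristic varieties for symmetries of distributions by Kruglikov [10].

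We also use two classical constructions: bilinear and cascade realizations of systems with a finite-dimensional Lie algebra [11], and polynomial forms of nilpotent algebras of vector fields [12]. In spirit, the results resemble the limits on computing symbol by symbol with encoded data found by Elias [13] and by Eastin and Knill [14].

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

On an open set $\Omega\subset\mathbb R^n$, consider the $C^\infty$ system
$$\dot x=f(x)+g(x)u,\qquad y_i=h_i(x)+a_i+v_i,\quad i\in[p]:=\{1,\dots,p\},\tag{1}$$
with scalar input $u$, attacks $a_i$, and noises $v_i$.

**Assumption 1.** For each $i$, there are a smooth map $\Phi_i:\Omega\to\mathbb R^{n_i}$ with first component $h_i$, and smooth vector fields $f_i,g_i$ on a neighborhood of its image, such that $D\Phi_i\,f=f_i\circ\Phi_i$ and $D\Phi_i\,g=g_i\circ\Phi_i$. ◇

**Assumption 2.** For an integer $0\le k<p$, we have $\bigcap_{i\in I}\ker D\Phi_i(x)=0$ for all $x\in\Omega$ and all $I\subset[p]$ with $|I|=p-k$. ◇

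Assumption 1 says that $z_i=\Phi_i(x)$ is the state of a subsystem. In [1], this subsystem must also have the uniformly observable form
$$\dot z_{i,j}=z_{i,j+1}+\beta_{i,j}(z_{i,1},\dots,z_{i,j})u\quad(j<n_i),\qquad \dot z_{i,n_i}=\alpha_i(z_i)+\beta_{i,n_i}(z_i)u.\tag{2}$$
Our upper bounds do not need (2), but all our examples satisfy it. Assumption 2 is the immersion part of $k$-redundant observability. It holds on a neighborhood of the compact state set of [1].

We measure nonlinearity as follows.

**Definition 1.** A *realization at $x_0$ with $\nu$ nonlinear states* consists of a smooth system
$$\dot\xi=f_0(\xi)+g_0(\xi)u,\qquad \dot w=\big(A(\xi)+uB(\xi)\big)w,\qquad \xi\in\mathbb R^\nu,\ w\in\mathbb R^d,\tag{3}$$
an initial state $(\xi_0,w_0)$, and a smooth map $\Psi$ defined near it, with the following property. For every piecewise constant input, $\Psi(\xi(t),w(t))$ is the solution of (1) from $x_0$, as long as $(\xi,w)$ stays in the domain of $\Psi$. We call $\xi$ the *core*. ◇

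The dimension $d$ may be any finite number. The problem is to find how large the least possible $\nu$ can be, given $k$ and the $n_i$.

### B. Preliminaries

A Lie algebra of vector fields is *transitive* if its values span the tangent space. We use the following published results.

1. *Orbit theorem* [15]. Let $\Gamma$ consist of the finite compositions of local flows of $f$ and $g$, in either time direction. The orbit $M$ of $x_0$ under $\Gamma$ is an immersed submanifold. Its tangent spaces are spanned by the fields $\varphi_*f$ and $\varphi_*g$, $\varphi\in\Gamma$. It contains every trajectory from $x_0$. It is open if the plant is *accessible*, by which we mean that $f$ and $g$ generate a transitive Lie algebra.

2. *Theorems of Lie and Ado* [16]. A finite-dimensional Lie algebra of vector fields comes from a local action of a matrix Lie group. If it is transitive, its elements are analytic in coordinates obtained by composing their flows.

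3. *The nilradical* [16, Ch. I, §§4–5]. The largest nilpotent ideal $\operatorname{nil}\mathfrak g$ of a finite-dimensional real Lie algebra is the common kernel of the composition factors of the adjoint representation. It contains every ad-nilpotent element of the solvable radical. The kernel of the Killing form lies in that radical.

4. *Gabber's theorem* [8]. Let $\mathcal D$ be a filtered ring whose graded ring is a commutative Noetherian $\mathbb Q$-algebra. Let $\mathcal M$ be a finitely generated module, filtered by means of a finite generating set. Then the radical of the annihilator of $\operatorname{gr}\mathcal M$ is closed under the Poisson bracket.

5. *Transitive actions on spheres* [17, 7.13]. Let a compact connected subgroup of $SO(e)$, $e\ge3$, of rank $\rho$ be transitive on the unit sphere. By the classification of these groups, $e\le2\rho+3$ if $e$ is odd. If $e$ is even, then $e\le4\rho$ and the isotropy group has rank $\rho-1$.

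## III. Main Results

Assumptions 1 and 2 are in force throughout this section. We first remove everything that $k+1$ sensors have in common, and then show that the rest is rigid.

### A. Notation and Terminology

For a family of distributions, $\langle D_i:i\in T\rangle$ is the distribution spanned by their sections and all iterated brackets of these sections. A *symmetry* of $(D_1,\dots,D_p)$ is a vector field whose flow preserves every $D_i$.

Given positive integer weights $d_j$ for coordinates $\omega_j$, the monomial $\omega^\alpha$ has *weighted degree* $\sum_j\alpha_jd_j$. A vector field is *triangular polynomial* if, for each $j$, its $j$-th component is a polynomial of weighted degree at most $d_j$. That component is then a linear form in the variables of weight $d_j$ plus a polynomial in those of lower weight.

### B. Replicated States

Fix $x_0$ and its orbit $M$, and set $K_i:=\ker D(\Phi_i|_M)$. By Assumption 1, $\Gamma$ preserves each $K_i$. Since $\Gamma$ is transitive on $M$, every distribution obtained from the $K_i$ by intersections and by $\langle\cdot\rangle$ has constant rank. All these distributions are therefore smooth, involutive, and $\Gamma$-invariant.

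Start with $V_0=TM$. Given $V_{j-1}$, look for a set $T_j$ of $k+1$ sensors such that
$$V_j:=\langle K_i\cap V_{j-1}:i\in T_j\rangle\ne V_{j-1}.$$
The rank drops at each step, so the process stops at some $V:=V_s$. With $D_i:=K_i\cap V$, we then have
$$\bigcap_{i\in I}D_i=0\quad\text{if }|I|=p-k,\qquad \langle D_i:i\in T\rangle=V\quad\text{if }|T|=k+1.\tag{4}$$

Put $\nu:=\dim M-\operatorname{rank}V$ and $r_i:=\operatorname{rank}V-\operatorname{rank}D_i\le n_i$. By the Frobenius theorem, there are independent functions $\xi=(\xi^1,\dots,\xi^s)\in\mathbb R^\nu$ near $x_0$, grouped in blocks, such that $V_j=\ker d(\xi^1,\dots,\xi^j)$.

**Proposition 1.** We have
$$(k+1)\nu+\sum_i r_i\le N.\tag{5}$$
Moreover, there are smooth maps $\psi_{j,i}$ such that, near $x_0$ in $M$,
$$\xi^j=\psi_{j,i}(\xi^1,\dots,\xi^{j-1},z_i)\qquad\text{for every }i\in T_j.\tag{6}$$
◇

*Proof:* For $i\in T_j$ we have $K_i\cap V_{j-1}=K_i\cap V_j$. When $V_{j-1}$ is replaced by $V_j$, the rank of the restriction of $D\Phi_i$ therefore falls by $\dim\xi^j$. For the other sensors it does not rise. Summing over $i$ and $j$ gives (5).

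For $i\in T_j$, the map $(\xi^1,\dots,\xi^{j-1},\Phi_i)$ has constant rank. The kernel of its derivative is $K_i\cap V_{j-1}\subset\ker d\xi^j$. The rank theorem gives (6). ∎

### C. Bilinear Realization

The next lemma shows that (4) leaves room for only finitely many independent dynamics.

**Lemma 1.** Let $D_1,\dots,D_p$ be smooth involutive distributions of constant rank on a manifold $\Lambda$, satisfying (4) with $V=T\Lambda$. Suppose that any two points are related by a local diffeomorphism preserving each $D_i$. Then, on every sufficiently small connected neighborhood of a point, the symmetries form a finite-dimensional Lie algebra, and they are determined by their jets of a fixed order at that point. ◇

*Proof:* See the Appendix. ∎

**Theorem 1.** Under Assumptions 1 and 2, every $x_0\in\Omega$ has a neighborhood in its orbit with coordinates $(\xi,\eta)$ such that $\xi\in\mathbb R^\nu$ satisfies (5) and (6), and
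$$\dot\xi=f_0(\xi)+g_0(\xi)u,\qquad \dot\eta=\sum_l\big(\lambda_l(\xi)+\mu_l(\xi)u\big)Y_l(\eta).\tag{7}$$
Here $\lambda_l,\mu_l$ are smooth, and the $Y_l$ form a basis of a finite-dimensional transitive Lie algebra $\mathfrak g$. In particular, (1) has a realization at $x_0$ with
$$\nu\le\frac{N}{k+1}$$
nonlinear states. ◇

*Proof:* Let $\Lambda$ be a small integral manifold of $V$ through $x_0$. Any two of its points are related by an element of $\Gamma$, and this element preserves $V$ and the $D_i$. Hence Lemma 1 applies. Let $\mathfrak g$ be the symmetry algebra on $\Lambda$.

By the orbit theorem, there are fields $X_1,\dots,X_\nu$, each of the form $\varphi_*f$ or $\varphi_*g$, whose values at $x_0$ span a complement of $V$. Their flows belong to $\Gamma$. Introduce coordinates by
$$(\tau,\eta)\mapsto e^{\tau_1X_1}\circ\dots\circ e^{\tau_\nu X_\nu}(\eta),\qquad\eta\in\Lambda.$$
For fixed $\tau$, this map is the restriction of an element of $\Gamma$. Thus $V=\operatorname{span}\partial_\eta$, and the $D_i$ do not depend on $\tau$. Both $\tau$ and $\xi$ are complete sets of first integrals of $V$, so we may replace $\tau$ by $\xi$.

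Let $X$ be any field of the form $\varphi_*f$ or $\varphi_*g$ defined near $x_0$. Since it preserves $V$, we can write
$$X=X_0(\xi)\partial_\xi+X'(\xi,\eta)\partial_\eta.$$
For a section $Z(\eta)$ of $D_i$, the bracket $[X,Z]=[X'(\xi,\cdot),Z]$ is again a section of $D_i$. Hence $X'(\xi,\cdot)\in\mathfrak g$. Its coefficients in a basis are linear functions of a finite jet, so they are smooth in $\xi$. Taking $X=f$ and $X=g$ gives (7). Since the fields $X$ span $T_{x_0}M$, the algebra $\mathfrak g$ is transitive.

Finally, choose a local matrix group action with $Y_l(\eta)=\frac{d}{dt}\big|_{t=0}e^{tE_l}\cdot\eta$. Let
$$\dot W=\sum_l\big(\lambda_l(\xi)+\mu_l(\xi)u\big)E_lW,\qquad W(0)=\mathrm{Id}.$$
Then $\eta(t)=W(t)\cdot\eta(0)$. The map $W\mapsto W\cdot\eta(0)$ extends smoothly from the local group to a neighborhood of the identity in the space of matrices. Taking the entries of $W$ as $w$ gives (3). ∎

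The core can be estimated without searching over subsets of sensors. We use the median operation, as [18] does for linear systems.

**Corollary 1.** Let $k=2q$, and let $x$ lie in a sufficiently small chart of Theorem 1. Suppose that $\|\hat z_i-\Phi_i(x)\|_\infty\le\delta$ for all but $q$ indices. Extend the $\psi_{j,i}$ to globally Lipschitz maps, and define, componentwise,
$$\hat\xi^j:=\operatorname*{median}_{i\in T_j}\ \psi_{j,i}(\hat\xi^1,\dots,\hat\xi^{j-1},\hat z_i).$$
Then $\|\hat\xi-\xi\|_\infty\le C\delta$, where $C$ does not depend on the attack or on $\delta$. ◇

*Proof:* By (6) and induction on $j$, at least $q+1$ of the $2q+1$ values are within a constant multiple of $\delta$ from $\xi^j$. So is their median. ∎

### D. Polynomial Normal Form

In Theorem 1, $w$ need not be a function of $x$, and the sensors depend nonlinearly on $w$. Enlarging the core removes both drawbacks. We need two more lemmas. The second is essentially the normal form of [12].

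**Lemma 2.** Every finite-dimensional transitive Lie algebra $\mathfrak a$ of germs of vector fields on $\mathbb R^m$ satisfies $\dim(\mathfrak a/\operatorname{nil}\mathfrak a)\le m(m+2)$. ◇

**Lemma 3.** Let $\mathfrak n$ be a finite-dimensional transitive nilpotent Lie algebra of germs of vector fields. Let $\mathcal P_\ell$ be the space of smooth germs annihilated by all products of $\ell+1$ elements of $\mathfrak n$. There are weighted coordinates in which, for every $\ell$, the space $\mathcal P_\ell$ consists exactly of the polynomials of weighted degree at most $\ell$. ◇

*Proof:* See the Appendix for both lemmas. ∎

**Theorem 2.** Under Assumptions 1 and 2, every $x_0\in\Omega$ has a neighborhood in its orbit with coordinates $(\sigma,\omega)$, and weights for $\omega$, such that
$$\dim\sigma\le\frac1{k+1}\sum_i n_i(n_i+2)\tag{8}$$
and the following statements hold.

1. The plant has the form
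$$\dot\sigma=\bar f(\sigma)+\bar g(\sigma)u,\qquad\dot\omega=F(\sigma,\omega)+G(\sigma,\omega)u,\tag{9}$$
where $F(\sigma,\cdot)$ and $G(\sigma,\cdot)$ are triangular polynomial.

2. Each partial state has the form $z_i=\chi_i(\sigma,P_i(\omega))$, where $P_i$ is a polynomial submersion and $\chi_i(\sigma,\cdot)$ is an immersion.

3. There is a finite vector $w$ of monomials in $\omega$, including the $\omega_j$, such that $\dot w=(A(\sigma)+uB(\sigma))w$ and $P_i(\omega)=C_iw$ with constant matrices $C_i$. ◇

*Proof:* Let $\mathfrak g$ be the algebra constructed in Theorem 1, and let $\mathfrak n=\operatorname{nil}\mathfrak g$. We first show that redundancy makes $\mathfrak g/\mathfrak n$ small.

Project $\mathfrak g$ to the local leaf space of $D_i$ in $\Lambda$. The image $\mathfrak g_i$ is a transitive algebra in dimension $r_i$. Let $\mathfrak m_i\subset\mathfrak g$ be the preimage of $\operatorname{nil}\mathfrak g_i$. By Lemma 2, its codimension is at most $r_i(r_i+2)$.

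By (4), the $\mathfrak g$-module $\mathfrak g$ embeds in $\bigoplus_{i\in I}\mathfrak g_i$ whenever $|I|=p-k$. By the Jordan–Hölder theorem, each composition factor $Q$ of $\mathfrak g$ therefore occurs in at least $k+1$ of the modules $\mathfrak g_i$. For each such $i$, the kernel $\mathfrak c_Q$ of the action on $Q$ contains $\mathfrak m_i$.

Now pass to annihilators in $\mathfrak g^*$. Since $\mathfrak n^\perp=\sum_Q\mathfrak c_Q^\perp$, the space $\mathfrak n^\perp$ has a basis each of whose elements lies in at least $k+1$ of the spaces $\mathfrak m_i^\perp$. Counting these incidences gives
$$(k+1)\dim(\mathfrak g/\mathfrak n)\le\sum_i r_i(r_i+2).\tag{10}$$

Next we construct the coordinates. Let $\mathfrak h\subset\mathfrak g$ consist of the fields vanishing at $x_0$, and put $\mathfrak q=\mathfrak n+\mathfrak h$. Let $\Lambda'$ be the local orbit of $\mathfrak q$ through $x_0$. The ideal $\mathfrak n$ is transitive on $\Lambda'$. In the matrix group, put $\gamma(\theta)=e^{\theta_1E_1}\cdots e^{\theta_cE_c}$, where $E_1,\dots,E_c$ now represent a basis of a complement of $\mathfrak q$. The formula $\eta=\gamma(\theta)\cdot\omega$, with $\omega\in\Lambda'$, defines coordinates on $\Lambda$.

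Set $\sigma=(\xi,\theta)$. Since $c\le\dim(\mathfrak g/\mathfrak n)$, inequalities (5) and (10) give
$$(k+1)\dim\sigma\le\sum_i(n_i+r_i+r_i^2),$$
which proves (8).

For $Y\in\mathfrak g$ with matrix $E$, and for small $\theta$, there is a unique smooth decomposition
$$\gamma^{-1}E\gamma=\sum_j Y^j(\theta)\,\gamma^{-1}\partial_{\theta_j}\gamma+E'(\theta),$$
where $E'(\theta)$ represents an element $Y'(\theta)$ of $\mathfrak q$. In the new coordinates, $Y=\sum_jY^j(\theta)\partial_{\theta_j}+Y'(\theta)$, with $Y'(\theta)$ acting on $\omega$.

Choose $\omega$ by applying Lemma 3 to $\mathfrak n$ on $\Lambda'$. Because $[\mathfrak q,\mathfrak n]\subset\mathfrak n$, the algebra $\mathfrak q$ preserves every $\mathcal P_\ell$. Its elements are therefore triangular polynomial, and statement 1 follows from (7).

The distribution $D_i\cap T\Lambda'$ is $\mathfrak n$-invariant, so it has constant rank, and it is involutive. Apply Lemma 3 to the image of $\mathfrak n$ on its local leaf space. The resulting coordinates pull back to a submersion $P_i$ whose components lie in some $\mathcal P_\ell$. Since $\gamma(\theta)$ preserves $D_i$, we have $\ker(\partial\Phi_i/\partial\omega)=\ker dP_i$ for every $\sigma$. This proves statement 2.

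For statement 3, take the monomial basis of $\mathcal P_\ell$ with $\ell$ sufficiently large. ∎

**Corollary 2.** Suppose that Assumptions 1 and 2 hold with $n_i\le r$, $k=2q$, and $q\ge\varepsilon p$ for some $\varepsilon>0$. Then the local cores of Theorems 1 and 2 satisfy
$$\nu<\frac r{2\varepsilon},\qquad\dim\sigma<\frac{r(r+2)}{2\varepsilon},$$
whatever the values of $n$ and $p$. ◇

*Proof:* Use $k+1>2\varepsilon p$ in (5) and (8). ∎

## IV. Examples and Lower Bounds

Consider first the example of [1], for which $k=2$ and $N=7$. In the coordinates $\xi=x_1-x_2^3$, $\eta_1=x_2$, $\eta_2=x_3-\sin x_2$, it reads
$$\dot\xi=-2\xi+u,\qquad\dot\eta_1=-\eta_1+u,\qquad\dot\eta_2=-\eta_2.$$
Its four partial states are linearly equivalent to $(\xi,\eta_1+\eta_2)$, $(\xi,\eta_2)$, $(\xi,\eta_1)$, and $\eta_2-\eta_1$. The orbits with $\eta_2\neq0$ are open. On them, Section III.B gives $T_1=\{1,2,3\}$, $\nu=1$, and $r_i=1$, with equality in (5). The algebra $\mathfrak g$ is spanned by the translations and the dilation of the $\eta$-plane. With these maps $\Phi_i$, the $\xi$-equation could have been arbitrary, but the $\eta$-equations had to be affine in $\eta$.

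The hypotheses of Corollary 2 allow accessible plants of arbitrarily large dimension. For a smooth function $\alpha$ and distinct positive numbers $t_1,\dots,t_{2m}$, take
$$\dot\xi=\alpha(\xi)+u,\qquad\dot\eta_j=-\eta_j+\xi^{2j-1}\quad(j\in[m]),\qquad h_i=\sum_jt_i^{j-1}\eta_j.$$
The fields $g$ and $\operatorname{ad}_g^lf$, $l\ge1$, span the state space. Each map $\xi\mapsto\sum_jt_i^{j-1}\xi^{2j-1}$ is a diffeomorphism, so (2) holds with $n_i=2$. Any $m$ sensors determine the state. Thus $k=m$ and $N=4m$, whereas $(k+1)n=(m+1)^2$.

We now show that the bounds cannot be substantially improved.

**Theorem 3.** For every $k\ge0$, there are accessible plants satisfying Assumptions 1 and 2, with subsystems of the form (2) and with $(\Phi_i)_{i\in I}$ injective whenever $|I|=p-k$, as follows.

1. For any $r,b\ge1$, there is one with $n_i=r$ and $p=b(k+1)$ for which every realization at the origin has at least $rb=N/(k+1)$ nonlinear states.

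2. For any $r\ge2$, there is one with $n_i=r$ and $p=k+r$ for which every chart satisfying statement 1 of Theorem 2 has $\dim\sigma\ge(r+1)(r-5)/4$. ◇

In the second case, the right side of (8) tends to $r(r+2)$ as $k\to\infty$. Hence $n_i(n_i+2)$ cannot be replaced by any function that is $o(n_i^2)$.

*Proof:* 1) Let $x=(x^1,\dots,x^b)$ with $x^j\in\mathbb R^r$, and let
$$\dot x^j=A_jx^j+e^{-|x^j|^2}\mathbf e_ru.$$
Here $\mathbf e_r$ is the last unit vector, and the $A_j$ are companion matrices whose $rb$ eigenvalues are distinct and lie in $(-2,-1)$. Let $k+1$ sensors measure the first component of each $x^j$. Their partial state is $x^j$, so (2) and the redundancy conditions hold.

Let $\mathcal L$ be the Lie algebra generated by $f$ and $g$. Let $\bar{\mathcal L}$ be the Lie algebra of formal fields at $0$ each of whose finite jets is a jet of an element of $\mathcal L$.

The eigenvalues of $\operatorname{ad}_f$ exceed $1$ on constant fields and are less than $1$ on homogeneous fields of positive degree. On each space of jets, the projection to the constant term is therefore a polynomial in $\operatorname{ad}_f$. It follows that $g(0)\in\bar{\mathcal L}$. The linearization is controllable, so $\bar{\mathcal L}$ contains all constant fields. In particular, the plant is accessible on a neighborhood $\Omega$ of $0$.

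Bracketing $g$ repeatedly with constant fields in block $j$ shows that $\bar{\mathcal L}$ contains
$$H(x^j)\,e^{-|x^j|^2}\,\partial/\partial x^j_r\tag{11}$$
for every nonconstant Hermite polynomial $H$. These polynomials span a hyperplane in the space of all polynomials.

Now take a realization (3). Each element $X$ of the free Lie algebra $\mathfrak F$ on two letters gives a field of the plant, also denoted by $X$. It also gives a field $\tilde X=X_0(\xi)\partial_\xi+(M_X(\xi)w)\partial_w$ of the realization. We claim that
$$X(0)=D\Psi\,\tilde X(\xi_0,w_0).\tag{12}$$
To see this, apply inputs with values $0$ or $1$ on successive short intervals, and differentiate $x=\Psi(\xi,w)$ once in each interval length at zero. This gives the corresponding identity for every word in the operators $f$ and $f+g$. Lie polynomials are linear combinations of such words, so (12) follows.

Define
$$\mathfrak F_0=\{X:X_0(\xi_0)=0\},\qquad\mathfrak F_1=\{X\in\mathfrak F_0:M_X(\xi_0)=0\}.$$
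Their codimensions are at most $\nu$ and $\nu+d^2$, and $[\mathfrak F_0,\mathfrak F_1]\subset\mathfrak F_1$. Fix $X\in\mathfrak F_0$. By (12), the linear map
$$Y\mapsto\big((\operatorname{ad}_X^mY)(0)\big)_{0\le m\le\ell}$$
vanishes on $\mathfrak F_1$. It depends only on the $\ell$-jet of $Y$, so its rank on $\bar{\mathcal L}$ is at most $\nu+d^2$.

Suppose that $X(0)$ has a nonzero $x^j_l$-component. Consider the fields (11) with $H$ replaced by $(x_l^j)^m$, $0\le m\le\ell$. The image of the $m$-th field has its first nonzero entry in position $m$, so these images are independent. The span of these fields meets $\bar{\mathcal L}$ in dimension at least $\ell$. Thus $\ell\le\nu+d^2$ for every $\ell$, which is impossible.

Consequently, the surjection $X\mapsto X(0)$ from $\mathfrak F$ onto $\mathbb R^{rb}$ vanishes on $\mathfrak F_0$. This gives $\nu\ge rb$.

2) Put $J_j=\mathbf e_j\mathbf e_{j+1}^T-\mathbf e_{j+1}\mathbf e_j^T$. For $R\in SO(r+1)$, consider
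$$\dot R=(J_1+\dots+J_{r-1}+uJ_r)R,\qquad h_i=\mathbf e_1^TRc_i.$$
The $c_i$ are unit vectors with positive last component, any $r$ of which are independent. Let $\Omega$ be a coordinate neighborhood of the identity on which every $Rc_i$ has positive last component.

The vector $\mathsf v=Rc_i$ satisfies, with $\mathsf v_0=0$,
$$\dot{\mathsf v}_j=\mathsf v_{j+1}-\mathsf v_{j-1}\quad(j<r),\qquad \dot{\mathsf v}_r=-\mathsf v_{r-1}+u\sqrt{1-\mathsf v_1^2-\dots-\mathsf v_r^2}.$$
A triangular linear change of $(\mathsf v_1,\dots,\mathsf v_r)$ gives (2). Both a rotation and a skew-symmetric matrix are determined by their values on $r$ independent vectors, so the redundancy conditions hold.

The identity $[J_j,[J_j,J_1+\dots+J_{j-1}]]=-J_{j-1}$ shows, by downward induction, that $f$ and $g$ generate the algebra $\mathfrak{so}(r+1)$ of all right-invariant fields. In a chart (9), each of these fields has a $\sigma$-component depending only on $\sigma$ and a triangular polynomial $\omega$-component, because brackets preserve this form.

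The fields tangent to a fixed slice $\sigma=\mathrm{const}$ form a subalgebra of codimension $\dim\sigma$ and of rank $\rho\le(r+1)/2$. Evaluation maps this subalgebra bijectively to the tangent space of the slice. By Lemma 4 in the Appendix, its dimension is at most $\rho(\rho+2)$. Hence
$$\dim\sigma\ge\frac{r(r+1)}2-\frac{(r+1)^2}4-(r+1)=\frac{(r+1)(r-5)}4.\qquad∎$$

## V. Conclusion

For smooth plants with one observable subsystem per sensor, $k$-redundancy limits the number of nonlinear states needed in a local realization to $N/(k+1)$, and this limit is attained. If the observer orders are bounded and a fixed fraction of the sensors may be attacked, the plant is, locally on each orbit, a bilinear system scheduled by boundedly many states.

The results are local. They give no bound on the dimension of the bilinear part and no efficient decoder for it. The best constant in (8) also remains open.

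## Appendix

*Proof of Lemma 1:* Take coordinates $\eta\in\mathbb R^m$ centered at a given point. Let $\pi_{ia}$ be a complete set of independent first integrals of $D_i$, and let $Z_{ib}$ be a frame of $D_i$. A field $Y$ is a symmetry exactly when
$$Z_{ib}\big(d\pi_{ia}(Y)\big)=0\qquad\text{for all }i,a,b.\tag{13}$$

Pass to Taylor series. Let $\mathcal R=\mathbb R[[\eta]]$, and let $\mathcal D=\mathcal R\langle\partial_1,\dots,\partial_m\rangle$ be filtered by order, so that $\operatorname{gr}\mathcal D=\mathcal R[\zeta_1,\dots,\zeta_m]$. Write $Z^\sharp$ for the symbol of a vector field $Z$. Let $\mathcal M$ be the quotient of $\mathcal D^{1\times m}$ by the left submodule generated by the rows $Z_{ib}\circ d\pi_{ia}$, with the quotient filtration. In $\operatorname{gr}\mathcal M$ we have $Z_{ib}^\sharp\,d\pi_{ia}=0$.

Let $\mathcal J$ be the radical of the annihilator of $\operatorname{gr}\mathcal M$, and let $\mathfrak p$ be one of its finitely many minimal primes. Define
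$$T=\{i:Z_{ib}^\sharp\in\mathfrak p\text{ for all }b\}.$$
Suppose that $|T|\le k$. Choose $I$ disjoint from $T$ with $|I|=p-k$, and choose $Z_{ib_i}^\sharp\notin\mathfrak p$ for each $i\in I$. By (4), the rows $d\pi_{ia}$ with $i\in I$ generate $\mathcal R^{1\times m}$. Hence $\prod_{i\in I}Z_{ib_i}^\sharp$ annihilates $\operatorname{gr}\mathcal M$ and lies in $\mathfrak p$. This contradicts primality, so $|T|\ge k+1$.

By Gabber's theorem, $\mathcal J$ is closed under the Poisson bracket. The same holds for $\mathfrak p$. Indeed, let $a,b\in\mathfrak p$, and take $c\notin\mathfrak p$ in all the other minimal primes. Then $ac,bc\in\mathcal J$, and $\{ac,bc\}\equiv c^2\{a,b\}$ modulo $\mathfrak p$.

Since $\{Z^\sharp,Z'^\sharp\}=[Z,Z']^\sharp$, the second condition in (4) now shows that $\mathfrak p$ contains every $\zeta_j$. This holds for all minimal primes, so some power $(\zeta_1,\dots,\zeta_m)^\ell$, $\ell\ge1$, annihilates $\operatorname{gr}\mathcal M$. Thus $\operatorname{gr}_\ell\mathcal M=0$.

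It follows that, for the Taylor series of a solution of (13), every derivative of order $\ell$ is an $\mathcal R$-linear combination of derivatives of lower order. In particular, for germs of symmetries,
$$j^{\ell-1}Y(\eta)=0\ \Longrightarrow\ j^\ell Y(\eta)=0\tag{14}$$
at $\eta=0$. By the assumed local diffeomorphisms, (14) holds at every point with the same $\ell$. For the same reason, the space of $(\ell-1)$-jets of germs of symmetries has the same dimension at every point.

Choose symmetries $Y_l$ whose $(\ell-1)$-jets form a basis of this space at $0$, and hence at all nearby points. Any symmetry $Y$ then satisfies $j^{\ell-1}Y=\sum_lc_l(\eta)\,j^{\ell-1}Y_l$ with smooth $c_l$. Applying (14) with the coefficients frozen at each point gives the same identity for $\ell$-jets. Differentiating the first identity and subtracting the second yields $\sum_l(\partial_jc_l)\,j^{\ell-1}Y_l=0$. The $c_l$ are therefore constant on connected neighborhoods. ∎

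*Proof of Lemma 2:* Let $\mathfrak h$ be the isotropy algebra of the base point, which has codimension $m$. Let $\mathfrak u$ be the ideal of $\mathfrak h$ that acts trivially on all composition factors of the tangent space. Then $\dim(\mathfrak h/\mathfrak u)\le m^2$.

Elements of $\mathfrak u$ have nilpotent linear parts, so they act nilpotently on each space of jets of vector fields. Since $\mathfrak a$ is finite-dimensional and analytic in suitable coordinates, it embeds as an $\mathfrak h$-module in one such space. Thus every element of $\mathfrak u$ is ad-nilpotent on $\mathfrak a$.

By Engel's theorem, $\mathfrak u$ annihilates every composition factor of the $\mathfrak h$-module $\mathfrak a$. The Killing form $\kappa$ of $\mathfrak a$ therefore satisfies $\kappa(\mathfrak u,\mathfrak h)=0$, and it defines a map $\mathfrak u\to(\mathfrak a/\mathfrak h)^*$. The kernel of this map has codimension at most $m$ in $\mathfrak u$. It consists of ad-nilpotent elements of the radical, so it lies in $\operatorname{nil}\mathfrak a$. Adding the three codimensions gives $m+m^2+m$. ∎

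*Proof of Lemma 3:* Let $o$ be the base point, and let $\mathfrak n^1=\mathfrak n$ and $\mathfrak n^{d+1}=[\mathfrak n,\mathfrak n^d]$. Choose a basis $H_1,H_2,\dots$ of the isotropy algebra adapted to this filtration. Complete it by $Z_1,\dots,Z_m$ to an adapted basis of $\mathfrak n$. The weight of a basis element is the largest $d$ for which it lies in $\mathfrak n^d$. Let $d_j$ be the weight of $Z_j$, and use the coordinates
$$\omega\mapsto e^{\omega_mZ_m}\circ\dots\circ e^{\omega_1Z_1}(o).$$
Then $\partial^\alpha\phi(0)=(Z^\alpha\phi)(o)$, where $Z^\alpha=Z_1^{\alpha_1}\cdots Z_m^{\alpha_m}$.

If $\phi\in\mathcal P_\ell$, its Taylor expansions along the successive flows terminate, so $\phi$ is a polynomial. Each $Z_j$ is a sum of products of $d_j$ elements of $\mathfrak n$. Hence the weighted degree of $\phi$ is at most $\ell$.

Conversely, let $\phi$ be a polynomial of weighted degree at most $\ell$. Since $[\mathfrak n^d,\mathfrak n^{d'}]\subset\mathfrak n^{d+d'}$, any product of more than $\ell$ elements can be reordered as a combination of terms $H^\beta Z^\alpha$ of total weight greater than $\ell$. If $\beta\neq0$, then $(H^\beta Z^\alpha\phi)(o)=0$ because the $H_j$ vanish at $o$. If $\beta=0$, this value is $\partial^\alpha\phi(0)=0$. Thus any product of $\ell+1$ elements sends $\phi$ to a function all of whose derivatives vanish at $o$. This function is analytic, so it is zero. ∎

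**Lemma 4.** Let $\mathfrak q$ be a subalgebra of the Lie algebra of a compact group, and let $\rho$ be its rank. Suppose that $\mathfrak q$ acts on $\mathbb R^m$ by triangular polynomial fields, and that evaluation at some point is a bijection from $\mathfrak q$ to $\mathbb R^m$. Then $m\le\rho(\rho+2)$. ◇

*Proof:* We use induction on $m$, the case $m=0$ being trivial. The variables of lowest weight transform affinely among themselves. After a linear change of these variables, some $e\ge1$ of them do so with an irreducible linear part.

Let $v\in\mathbb R^e$ be the projection of the given point. Let $\mathfrak q'$ be its isotropy algebra, and let $\rho'$ be the rank of $\mathfrak q'$. This algebra satisfies the hypotheses on the fiber over $v$, which has dimension $m-e$. It therefore suffices to prove
$$e\le\rho(\rho+2)-\rho'(\rho'+2).\tag{15}$$

Write $\mathfrak q=\mathfrak s\oplus\mathfrak z$, with $\mathfrak s$ compact semisimple and $\mathfrak z$ the center. If $\mathfrak s$ acts trivially on $\mathbb R^e$, then $\mathfrak s\subset\mathfrak q'$ and $\rho'=\rho-e$, so (15) holds.

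Otherwise $e\ge3$, and $\mathfrak s$ has a fixed point in $\mathbb R^e$, by averaging. Irreducibility makes this point unique, so $\mathfrak z$ fixes it too. Take it as the origin. By Schur's lemma, $\mathfrak z$ acts by real or complex scalars. Let $\mathfrak q_1$ be the sum of $\mathfrak s$ and the central elements whose scalars have zero real part. It acts as the Lie algebra of a compact linear group.

The $\mathfrak q$-orbit of $v$ is open. Hence $\mathfrak q_1$ has codimension one and rank $\rho-1$, and it is transitive on the invariant sphere through $v$. It also contains $\mathfrak q'$, since an element fixing $v$ cannot dilate.

Now apply item 5 of Section II.B. If $e$ is odd, then $\rho'\le\rho-1$ and $e\le2\rho+1$. If $e$ is even, then $\rho'=\rho-2$ and $e\le4(\rho-1)$. Both cases give (15). ∎

## References

[1] J. Kim, C. Lee, H. Shim, Y. Eun, and J. H. Seo, "Detection of sensor attack and resilient state estimation for uniformly observable nonlinear systems having redundant sensors," arXiv:1805.07944, 2018.

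[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462, 2015.

[4] C. Lee, H. Shim, and Y. Eun, "On redundant observability: From security index to attack detection and resilient state estimation," arXiv:1805.02640, 2018.

[5] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827, 2021.

[6] J. Kim, J. G. Lee, H. Sandberg, and K. H. Johansson, "Complexity reduction for resilient state estimation of uniformly observable nonlinear systems," arXiv:2304.08983, 2023.

[7] J.-P. Dufour, "Les isomorphismes infinitésimaux des tissus de codimension 1," arXiv:1701.05557, 2017.

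[8] O. Gabber, "The integrability of the characteristic variety," *Amer. J. Math.*, vol. 103, pp. 445–468, 1981.

[9] A. Hénaut, "$\mathcal D$-modules et géométrie des tissus de $\mathbb C^2$," *Math. Scand.*, vol. 66, 1990.

[10] B. Kruglikov, "Finite-dimensionality in Tanaka theory," arXiv:1002.0803, 2010.

[11] A. J. Krener, "Bilinear and nonlinear realizations of input-output maps," *SIAM J. Control*, vol. 13, 1975; and "A decomposition theory for differentiable systems," *SIAM J. Control Optim.*, vol. 15, 1977.

[12] M. Kawski, "Nilpotent Lie algebras of vectorfields," *J. Reine Angew. Math.*, vol. 388, 1988; J. Grabowski, "Remarks on nilpotent Lie algebras of vector fields," *ibid.*, vol. 406, 1990.

[13] P. Elias, "Computation in the presence of noise," *IBM J. Res. Develop.*, vol. 2, 1958.

[14] B. Eastin and E. Knill, "Restrictions on transversal encoded quantum gate sets," *Phys. Rev. Lett.*, vol. 102, 110502, 2009.

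[15] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[16] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 1–3*. Springer, 1989.

[17] A. L. Besse, *Einstein Manifolds*. Springer, 1987.

[18] H. Jeon, S. Aum, H. Shim, and Y. Eun, "Resilient state estimation for control systems using multiple observers and median operation," *Math. Probl. Eng.*, 2016.
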